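\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\AS}{\mathcal A^{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient conditions for the stabilizing solution of time-varying Riccati equations of zero-sum stochastic difference games:\\ Limit equations and detectability}
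\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Riccati difference equations of zero-sum linear quadratic games with Markov jumps, multiplicative noise and bounded time-varying coefficients. Aberkane and Dragan gave sufficient conditions for the finite-horizon solutions to converge to the bounded stabilizing solution. We give conditions that are necessary and sufficient. With no sign assumption, a bounded stabilizing solution exists on some half-line if and only if every limit equation has one on the whole line. Existence on the prescribed half-line is equivalent to a test on finite windows, whose length is explicit and of optimal order. Next, assume positive mode probabilities and sign conditions weaker than those of Aberkane and Dragan. We then characterize three properties: existence of an admissible positive semidefinite stabilizing solution, pointwise convergence of the finite-horizon solutions to it, and uniform convergence, which is always exponential. The second property is the conclusion of the earlier theorem. It holds exactly when there is a uniformly positive, admissible, strict supersolution, and the state of an auxiliary system stays bounded in mean square whenever its forcing and output have finite energy.
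\end{abstract}

\noindent\textbf{Keywords:} Game-theoretic Riccati equations - stabilizing solution - limit equations - detectability - Markov jumps.

\section{Introduction}

Equilibria of infinite-horizon zero-sum linear quadratic (LQ) games are built from the stabilizing solution of a Riccati equation whose quadratic term is indefinite. When that term is definite, necessary and sufficient existence conditions are known for time-varying stochastic systems \cite{DMS,UDM}. Deterministic time-varying equations are treated by operator methods in \cite{HI}. For stochastic games, Aberkane and Dragan obtained sufficient conditions, first for periodic coefficients \cite{ADper} and then for bounded ones \cite{AD}; see \cite{DAM} for continuous time and \cite{Wang} for a recent algorithm in the periodic case.

The theorem of \cite{AD} is the closest earlier result. Besides sign conditions on the weights, it assumes that a set $\AS$ of feedback gains is nonempty, that the mode probabilities are bounded away from zero, and that an auxiliary system is stochastically detectable. Weaker notions of detectability have been studied. They include uniform detectability \cite{AM,ZZC}, weak detectability of jump systems \cite{CV}, and exact detectability \cite{DCPA}, which has been applied to Riccati equations with periodic coefficients \cite{DAex}. For general time-varying coefficients, uniform detectability is not necessary for the conclusion of \cite{AD}, and exact detectability is not sufficient (Example \ref{ex1}). Our results are the following.

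\begin{itemize}
\item \textbf{Existence without sign conditions.} Assuming only bounded coefficients, Theorem \ref{T1} gives a necessary and sufficient test on finite windows. It also shows that a stabilizing solution exists on some half-line exactly when each limit equation, obtained by shifting the coefficients to infinity, has one. No uniformity among the limit equations is required.
\item \textbf{Existence and convergence for games.} Assume positive mode probabilities and a weaker form of the sign conditions of \cite{AD}. Theorem \ref{T2} characterizes the existence of an admissible positive semidefinite stabilizing solution, and the pointwise and the uniform convergence to it of the finite-horizon solutions. Each property is equivalent to the existence of a suitable supersolution together with its own detectability condition, and the three conditions differ. The theorem of \cite{AD} follows, without the lower bound on the mode probabilities and with an exponential rate (Corollary \ref{C1}).
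\end{itemize}

Several ideas come from earlier work. The comparison principle, the identity for the difference of two solutions, and the estimate of the maximizing input in Lemma \ref{Lenergy} follow \cite{AD}. Conditions on bounded solutions of limit systems go back to Favard; see \cite{SS}. Lemma \ref{Lglue} is a shadowing argument, akin to finite-time tests for exponential dichotomy \cite{Pal}. The nested intervals in the proof of Theorem \ref{T1} adapt the argument of Lindner and Seidel for linear limit operators \cite{LS}. Condition D2) below is an admissibility condition of Perron type \cite{MS}. For time-invariant deterministic equations with definite sign, the roles of unobservable modes on the unit circle and of positive terminal weights are classical \cite{SGG}.

Section 2 fixes the setting and recalls the theorem of \cite{AD}. Section 3 treats equations of arbitrary sign, and Section 4 those arising in games. Section 5 gives the resulting equilibria. The properties of the auxiliary system are proved in Appendix A.

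\medskip
\noindent\textbf{Notations.} Let $\mathfrak N=\{1,\dots,N\}$. The space $\mathcal S_n^N$ of $N$-tuples of symmetric $n\times n$ matrices has the inner product $\langle X,Y\rangle=\sum_i\operatorname{Tr}[X(i)Y(i)]$ and the componentwise order. The Euclidean and spectral norms are written $|\cdot|$. For a tuple, $|X|=\max_i|X(i)|$, and the dual norm $|X|_1$ is the sum of the trace norms. For a sequence, $X\gg0$ means $X(t,i)\ge\eps I$ with $\eps>0$ independent of $(t,i)$, and $X\ll0$ means $-X\gg0$. For a random vector, $\|\zeta\|^2=\E|\zeta|^2$. Intervals are nonempty sets of consecutive integers, and both $\Z_+$ and $\Z_-$ contain $0$. The letter $c$ denotes positive constants that do not depend on times, modes or processes.

\section{Problem setting}

\subsection{Model description}

Consider the system and the cost
\begin{gather}
x(t+1)=\sum_{k=0}^r w_k(t)\big(A_k(t,\theta_t)x(t)+B_k(t,\theta_t)u(t)\big),\qquad w_0(t)=1,\label{sys}\\
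\cJ=\sum_{t\ge t_0}\E\begin{pmatrix}x(t)\\u(t)\end{pmatrix}^{T}Q(t,\theta_t)\begin{pmatrix}x(t)\\u(t)\end{pmatrix},\qquad Q=\begin{pmatrix}M&L\\L^T&R\end{pmatrix}=Q^T,\label{cost}
\end{gather}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. We use the following assumptions.
\begin{itemize}
\item[\textbf{H1)}] The families $A_k(t,i)$, $B_k(t,i)$, $Q(t,i)$, $(t,i)\in\Z_+\times\mathfrak N$, are bounded, and each $P_t=(p_t(i,j))$ is a stochastic matrix.
\item[\textbf{H2)}] The vectors $w(t)=(w_1(t),\dots,w_r(t))$ are independent, with mean zero and identity covariance. They are independent of the Markov chain $\theta_t$, whose transition matrices are $P_t$.
\item[\textbf{H3)}] $\pi_t(i):=\mathrm P\{\theta_t=i\}>0$ for all $(t,i)$.
\end{itemize}
These are the standing assumptions of \cite{AD}, where H3) follows from $\pi_0>0$ and the absence of zero columns in $P_t$. A \emph{process} is a sequence of square integrable random vectors adapted to $\mathcal H_t=\sigma(w(0),\dots,w(t-1),\theta_0,\dots,\theta_t)$.

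It is convenient to stack the coefficients. Given a family $D_k(t,i)$, let $\bD(t,i)$ be the block column with entries $\sqrt{p_t(i,j)}\,D_k(t,i)$, indexed by $(j,k)$, and put $\mathcal D(t)=\sum_kw_k(t)D_k(t,\theta_t)$. For a sequence $X$ in $\mathcal S_n^N$, let $X^+$ be the block diagonal matrix with entry $X(t+1,j)$ at the index $(j,k)$. We usually omit the arguments $(t,i)$. They are $(t,\theta_t)$ when a matrix acts on a random vector at time $t$. By H2), for square integrable $\mathcal H_t$-measurable $\zeta,\zeta'$,
\begin{equation}\label{stack}
\E\big[(\mathcal D(t)\zeta)^TX(t+1,\theta_{t+1})\,\mathcal D'(t)\zeta'\big]=\E\big[(\bD\zeta)^TX^+\bD'\zeta'\big].
\end{equation}

Put
\[
\cR_X=R+\bB^TX^+\bB,\qquad F_X=-\cR_X^{-1}(L^T+\bB^TX^+\bA),\qquad \bA_X=\bA+\bB F_X .
\]
The generalized discrete-time Riccati equation (GDTRE) of \cite{AD} is
\begin{equation}\label{ric}
X=\cG[X]:=M+\bA^TX^+\bA-F_X^T\cR_XF_X .
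\end{equation}
Its right-hand side at time $t$ depends only on $X(t+1)$. Completing the square gives
\begin{equation}\label{square}
\begin{split}
H_X(\xi,u)&:=\begin{pmatrix}\xi\\u\end{pmatrix}^TQ\begin{pmatrix}\xi\\u\end{pmatrix}+(\bA\xi+\bB u)^TX^+(\bA\xi+\bB u)\\
&=\xi^T\cG[X]\xi+(u-F_X\xi)^T\cR_X(u-F_X\xi).
\end{split}
\end{equation}
Hence the symmetric bilinear form of $H_X$ satisfies
\begin{equation}\label{polar}
H_X\big((\xi,u),(\zeta,F_X\zeta)\big)=\xi^T\cG[X]\zeta\qquad\text{for all }\xi,u,\zeta .
\end{equation}
If $X'=X+\Delta$ and $\cR_X,\cR_{X'}$ are invertible, then
\begin{equation}\label{diff}
\cG[X']-\cG[X]=\bA_{X'}^T\Delta^+\bA_X,\qquad \bA_{X'}=(I-\bB\cR_{X'}^{-1}\bB^T\Delta^+)\bA_X .
\end{equation}
For the first identity, evaluate $H_{X'}-H_X$ at $((\xi,F_{X'}\xi),(\zeta,F_X\zeta))$. The second follows from $\cR_{X'}(F_X-F_{X'})=\bB^T\Delta^+\bA_X$.

\begin{rem}\label{Rshift}
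Fix $X$ with $X$ and $\cR_X^{-1}$ bounded. By \eqref{diff}, the equation $\Delta=\cG[X+\Delta]-X$ is again a GDTRE, with $(\bA,\bB,M,L,R)$ replaced by $(\bA_X,\bB,\cG[X]-X,0,\cR_X)$. Its matrices $\cR_\Delta$ and $\bA_\Delta$ are the original $\cR_{X+\Delta}$ and $\bA_{X+\Delta}$.
\end{rem}

\subsection{The stabilizing solution}

\begin{definition}
A stacked family $\bD$ is \emph{stable}, on a half-line $[t_0,\infty)$ or on $\Z$, if there is a bounded sequence $V\ge I$ with $V\ge I+\bD^TV^+\bD$. A solution $X$ of \eqref{ric} is \emph{stabilizing} if $X$ and $\cR_X^{-1}$ are bounded and $\bA_X$ is stable.
\end{definition}

If $V\le\mu I$, the Lyapunov inequality gives
\begin{equation}\label{contr}
|(V^+)^{1/2}\bD V^{-1/2}|^2\le1-1/\mu .
\end{equation}

\begin{rem}\label{Rstab}
Under H1)--H3) this is the exponential stability in mean square with conditioning used in \cite{AD,DMS}. Indeed, by \eqref{stack} and \eqref{contr}, the solutions of $x(t+1)=\mathcal D(t)x(t)$ satisfy $\|x(t)\|^2\le\mu(1-1/\mu)^{t-s}\|x(s)\|^2$ for every square integrable $\mathcal H_s$-measurable $x(s)$. If a forcing term $f$ is added, Young's inequality gives $\sum_{t\ge s}\|x(t)\|^2\le c(\|x(s)\|^2+\sum\|f\|^2)$.

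Conversely, suppose that all unforced solutions satisfy $\sum_{t\ge s}\|x(t)\|^2\le c\|x(s)\|^2$. Let $V_T$ solve $V=I+\bD^TV^+\bD$ with $V_T(T)=I$. Then $\E[x(s)^TV_Tx(s)]=\sum_{t=s}^T\|x(t)\|^2$. Taking $x(s)=\xi\mathbf 1_{\{\theta_s=i\}}$ and dividing by $\pi_s(i)$, we get $V_T\le cI$. The increasing limit of $V_T$ shows that $\bD$ is stable.
\end{rem}

For a game we split $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, where $u_1$ maximizes and $u_2$ minimizes, and partition all matrices accordingly. Write $R^\sharp=R_{11}-R_{12}R_{22}^{-1}R_{12}^T$, and define $\cR_X^\sharp$ in the same way. A bounded sequence $X$ is \emph{admissible} if
\[
\cR_{X,22}\gg0\qquad\text{and}\qquad\cR_X^\sharp\ll0 .
\]
Then $\cR_X^{-1}$ is bounded. A \emph{positive stabilizing solution} is an admissible, positive semidefinite, stabilizing solution on $\Z_+$. For $\tau\ge0$, we denote by $X_\tau$ the solution of \eqref{ric} with $X_\tau(\tau+1)=0$.

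\subsection{The known existence theorem}

The sign condition of \cite{AD} is
\begin{itemize}
\item[\textbf{H4)}] $R_{22}\gg0$, \ $R^\sharp\ll0$, \ and \ $M-L_2R_{22}^{-1}L_2^T=\check C^T\check C\ge0$.
\end{itemize}
Put $E_W=\binom{I}{W}$. The set $\AS$ consists of the pairs of bounded gains $(K,W)$ with two properties. First, $\bA+\bB_2K$ is stable. Second, the GDTRE obtained by substituting $u_2=Kx+Wu_1$ in \eqref{sys}--\eqref{cost} has a stabilizing solution $X$ with $E_W^T\cR_XE_W\ll0$. The subset on which $W=0$ is $\AS_0$.

The main theorem of \cite[Section 4.2]{AD} assumes:
\begin{itemize}
\item[a)] H1)--H4) hold;
\item[b)] $\AS\neq\emptyset$;
\item[c)] $\inf_{t,i}\pi_t(i)>0$ for some initial distribution;
\item[d)] stochastic detectability: with $\check A_k=A_k-B_{k2}R_{22}^{-1}L_2^T$, the family $(\check A_0+G\check C,\check A_1,\dots,\check A_r)$ is stable for some bounded $G$.
\end{itemize}
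(Under c), it does not matter whether stability in d) is taken with or without conditioning.) It concludes that $X_\tau$ converges pointwise to a positive stabilizing solution $X_*$, and that $\cR_{X_*,11}\ll0$ if $\AS_0\ne\emptyset$.

\section{Existence conditions without sign assumptions}

Only H1) is assumed in this section.

\begin{definition}
Let $\mu\ge2$. An interval $J$ is \emph{$\mu$-regular} if there are $X,V$ on $J\cup(J+1)$, with $|X|\le\mu$ and $I\le V\le\mu I$, such that on $J$
\[
|\cR_X^{-1}|\le\mu,\qquad X=\cG[X],\qquad V\ge I+\bA_X^TV^+\bA_X .
\]
We call $(X,V)$ a $\mu$-regular pair on $J$.
\end{definition}

Regularity passes to subintervals and to larger $\mu$. The conditions are closed, so by a diagonal argument an infinite interval is $\mu$-regular as soon as all its finite subintervals are. A half-line, or $\Z$, carries a stabilizing solution exactly when it is $\mu$-regular for some $\mu$.

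\begin{definition}
A \emph{limit equation} is a GDTRE on $\Z$ whose coefficients $(A_k,B_k,Q,P)$ are the pointwise limits of the original coefficients at the times $t+t_l$, for some sequence $t_l\to\infty$.
\end{definition}

Every sequence $t_l\to\infty$ has a subsequence defining a limit equation. Let $b=\max\{1,\sup|\bB|\}$ and
\[
\rho=1-\frac1{2\mu},\qquad\delta=\frac1{16b^2\mu^3},\qquad h=h(\mu)=\big\lceil2\mu\log(48b^2\mu^5)\big\rceil .
\]
Then $3\mu^2\rho^h\le\delta$. We need two lemmas.

\begin{lem}\label{Lloc}
Let $(X,V)$ be a $\mu$-regular pair on $[t,s-1]$.
\begin{itemize}
\item[i)] If $(X',V')$ is another one, then $|X'(t)-X(t)|\le2\mu^2\rho^{s-t}$.
\item[ii)] If $d:=|X'(s)-X(s)|\le\delta$, the solution $X'$ with terminal value $X'(s)$ exists on $[t,s]$, and $|X'(t)-X(t)|\le d\mu\rho^{s-t}$. On $[t,s-1]$ it satisfies $|\cR_{X'}^{-1}|\le2\mu$ and $\bA_{X'}^TV^+\bA_{X'}\le\rho V$.
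\end{itemize}
\end{lem}

\begin{proof}
Put $\Delta=X'-X$.

i) By \eqref{diff} and \eqref{contr}, each backward step multiplies $\max_i|V'^{-1/2}\Delta V^{-1/2}|$ by at most $1-1/\mu$. This quantity is at most $2\mu$ at time $s$, and at least $|\Delta(t)|/\mu$ at time $t$.

ii) Write $\bar\Delta=V^{-1/2}\Delta V^{-1/2}$, $\bar\bB=(V^+)^{1/2}\bB$ and $\bar\bA_X=(V^+)^{1/2}\bA_XV^{-1/2}$, and define $\bar\bA_{X'}$ with the same $V$. Suppose that $|\bar\Delta^+|\le\delta$ at some step. Then $|\cR_{X'}-\cR_X|\le b^2\mu\delta\le1/(2\mu)$, so $|\cR_{X'}^{-1}|\le2\mu$. By \eqref{diff},
\[
|\bar\bA_{X'}|^2=|(I-\bar\bB\cR_{X'}^{-1}\bar\bB^T\bar\Delta^+)\bar\bA_X|^2\le\Big(1+\frac1{8\mu}\Big)^2\Big(1-\frac1\mu\Big)\le\rho ,
\]
and $|\bar\Delta|=|\bar\bA_{X'}^T\bar\Delta^+\bar\bA_X|\le\rho|\bar\Delta^+|$. Backward induction from $|\bar\Delta(s)|\le d$ proves all the claims.
\end{proof}

Letting $s\to\infty$ in i) recovers the uniqueness of the stabilizing solution proved in \cite{AD}, on any half-line and on $\Z$.

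\begin{lem}\label{Lglue}
Let $J$ be a finite interval. If all its subintervals with at most $2h(\mu)$ points are $\mu$-regular, then $J$ is $6\mu^3$-regular.
\end{lem}

\begin{proof}
Cut $J$, from the right, into blocks $J_k=[s_{k+1},s_k-1]$, $0\le k\le k_0$. Each has $h$ points, except that $J_{k_0}$ may have fewer. Choose a $\mu$-regular pair $(X^k,V^k)$ on $J_k\cup J_{k-1}$, where $J_{-1}=\emptyset$. Let $X$ be the solution with $X(s_0)=X^0(s_0)$.

Suppose that $|X(s_k)-X^k(s_k)|\le\delta$. Then Lemma \ref{Lloc} ii) applies on $J_k$. If $k<k_0$, both $X^k$ and $X^{k+1}$ belong to regular pairs on $J_k$, so
\[
|X(s_{k+1})-X^{k+1}(s_{k+1})|\le(\delta\mu+2\mu^2)\rho^h\le\delta .
\]
By induction $X$ exists on all of $J$, with $|X|\le2\mu$ and $|\cR_X^{-1}|\le2\mu$.

Let $\Lambda_t$ be the order preserving linear map $Y(t+1)\mapsto\bA_X^TY^+\bA_X$. On $J_k$ we have $\Lambda_t[V^k(t+1)]\le\rho V^k(t)$. Hence a product of $j$ consecutive maps within one block sends $I$ to at most $\mu\rho^jI$. For a full block this is at most $I/2$. Since $\sum_j\mu\rho^j=2\mu^2$,
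\[
V(t):=\sum_{s=t}^{s_0}\Lambda_t\cdots\Lambda_{s-1}[I]\le\Big(2\mu^2+\mu\cdot2\mu^2\sum_{l\ge0}2^{-l}\Big)I\le6\mu^3I .
\]
Here $l$ counts the full blocks crossed after leaving the block of $t$. Finally, $V\ge I$ and $V=I+\bA_X^TV^+\bA_X$ on $J$.
\end{proof}

\begin{thm}\label{T1}
Assume H1).
\begin{itemize}
\item[i)] The GDTRE \eqref{ric} has a stabilizing solution on $\Z_+$ if and only if, for some $\mu\ge2$, every interval of $\Z_+$ with at most $2h(\mu)$ points is $\mu$-regular.
\item[ii)] It has a stabilizing solution $X_*$ on some half-line $[t_0,\infty)$ if and only if every limit equation has a stabilizing solution on $\Z$.
\item[iii)] In case ii), $X_*$ is admissible on some half-line if and only if the stabilizing solution of every limit equation is admissible. It extends to a stabilizing solution on $\Z_+$ if and only if $\cR_X$ is invertible in each of the $t_0$ backward steps from $X_*(t_0)$.
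\end{itemize}
\end{thm}

\begin{proof}
i) Necessity is clear. Conversely, Lemma \ref{Lglue} makes every finite interval $6\mu^3$-regular, and hence $\Z_+$ as well.

ii) Let $(X_*,V)$ be a $\mu$-regular pair on a half-line, and let $t_l$ define a limit equation. A subsequence of the shifts $(X_*,V)(t_l+\cdot)$ converges to a $\mu$-regular pair on $\Z$ for that equation.

Conversely, suppose that no half-line carries a stabilizing solution. Put $\mu_1=2$, $\mu_{j+1}=6\mu_j^3$ and $h_j=h(\mu_j)$. For each $l$, some finite interval in $[l,\infty)$ is not $\mu_{l+1}$-regular. Applying Lemma \ref{Lglue} repeatedly, we find in it nested intervals
\[
J_{l,l}\supset J_{l,l-1}\supset\dots\supset J_{l,1}
\]
such that $J_{l,j}$ has at most $2h_j$ points and is not $\mu_j$-regular. Choose $t_l\in J_{l,1}$. Then, for each $j$,
\begin{equation}\label{bad}
[t_l-2h_j,\,t_l+2h_j]\ \text{ is not $\mu_j$-regular for all large }l .
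\end{equation}
Pass to a subsequence of $t_l$ defining a limit equation. Suppose that this equation has a $\mu$-regular pair $(X,V)$ on $\Z$, and fix $j$ with $\mu_j\ge2\mu$. On $[-2h_j,2h_j]$, solve the equation shifted by $t_l$ backward from the terminal value $X(2h_j+1)$. The number of steps is fixed, so these solutions $X^l$ exist for large $l$ and converge to $X$. Since $2V\ge2I+\bA_X^T(2V)^+\bA_X$, the pair $(X^l,2V)$ is $2\mu$-regular for large $l$. This contradicts \eqref{bad}. Thus this limit equation has no stabilizing solution.

iii) By uniqueness and the first part of ii), the stabilizing solution of each limit equation is the limit of the corresponding shifts of $X_*$. So it inherits admissibility. Conversely, suppose that $X_*$ is admissible on no half-line. There are times $t_l\to\infty$ at which, for some mode, the inequalities $\cR_{X_*,22}\ge I/l$ and $\cR_{X_*}^\sharp\le-I/l$ do not both hold. A subsequence defines a limit equation. By continuity, its stabilizing solution $X$ cannot satisfy both $\cR_{X,22}>0$ and $\cR_X^\sharp<0$ at time $0$. The last assertion follows from uniqueness, since finitely many steps affect neither boundedness nor stability.
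\end{proof}

\begin{rem}
For fixed $b$, the order $\mu\log\mu$ of the window length in i) is optimal. Take $n=m=N=1$, no noise, and $M=L=0$. Let $(A_0,B_0,R)$ be $(0,1,0)$ at $t=0$, and $(\sqrt{1-1/\mu},0,1)$ for $t\ge1$. A bounded solution vanishes for $t\ge1$, which forces $\cR_X=0$ at $t=0$. So there is no stabilizing solution on $\Z_+$. Yet every interval with $T\le1+2(\mu-1)\log\mu$ points is $\mu$-regular. Take $V=\mu$ and the terminal value $X=\mu$; on $[0,T-1]$ this gives $X(1)=\mu(1-1/\mu)^{T-1}\ge1/\mu$.
\end{rem}

\begin{rem}
Suppose that the difference between the coefficients at times $t+\mathfrak p$ and $t$ tends to zero. Then all limit equations are $\mathfrak p$-periodic, so ii) reduces the problem to periodic equations, and to algebraic ones when $\mathfrak p=1$. In general the nonperiodic limit equations cannot be ignored (Example \ref{ex3}).
\end{rem}

\section{Existence conditions for the game-theoretic equation}

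\subsection{Preliminary remarks}

Put $\hat A_k=A_k-B_kR^{-1}L^T$ and $\hat M=M-LR^{-1}L^T$. In place of H4) we assume
\begin{itemize}
\item[\textbf{H4$'$)}] $R_{22}\gg0$, \ $R^\sharp\ll0$, \ and \ $\hat M\ge0$.
\end{itemize}
With $\check L=L_1-L_2R_{22}^{-1}R_{12}^T$, block inversion of $R$ gives
\begin{equation}\label{hatcheck}
\hat M=M-L_2R_{22}^{-1}L_2^T+\check L(-R^\sharp)^{-1}\check L^T,\qquad \check A_k-\hat A_k=B_kR^{-1}\binom{\check L^T}{0}.
\end{equation}
So H4) implies H4$'$). Assumption H4$'$) says that the zero sequence is admissible and that $X_\tau(\tau)\ge0$ for all $\tau$. It is therefore necessary if the $X_\tau$ are to be positive semidefinite and admissible uniformly in $\tau$. The role of $\AS\neq\emptyset$ is taken by
\begin{itemize}
\item[\textbf{H5)}] There is an admissible sequence $Z\gg0$ with $Z-\cG[Z]\gg0$.
\end{itemize}

For admissible $X$, \eqref{square} gives
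\begin{equation}\label{maxmin}
\xi^T\cG[X]\xi=\max_{u_1}\min_{u_2}H_X(\xi,u),\qquad u_1^T\cR_X^\sharp u_1=\min_{u_2}u^T\cR_Xu .
\end{equation}
Both $H_X$ and $\cR_X$ increase with $X^+$. We obtain the \emph{comparison principle}: a value lying between two admissible values is admissible, with constants determined by theirs, and $\cG$ preserves the order of admissible values. Under H4$'$) and H5), induction shows that $X_\tau$ exists on $[0,\tau+1]$ and that $0\le X_\tau\le X_{\tau+1}\le Z$. Hence
\begin{equation}\label{tilde}
\tilde X:=\lim_{\tau\to\infty}X_\tau\ \text{ is an admissible solution, and }\ 0\le\tilde X\le Z .
\end{equation}

Our auxiliary system is
\begin{equation}\label{aux}
x(0)=f(0),\qquad x(t+1)=\hat{\mathcal A}(t)x(t)+f(t+1),\qquad y(t)=\hat M^{1/2}x(t).
\end{equation}
Every process $x$ determines its forcing $f$, its output $y$, and its energy
\[
\cE(x)=\sum_{t\ge0}\big(\|f(t)\|^2+\|y(t)\|^2\big)\in[0,\infty].
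\]
A process given from time $s$ on is extended by zero to earlier times, so that $f(s)=x(s)$. It is \emph{unforced} if $f(t)=0$ for $t>s$. Its second moments $S(t,i)=\E[x(t)x(t)^T\mathbf 1_{\{\theta_t=i\}}]$ then satisfy $S(t+1)=\cL(t)S(t)$ for $t\ge s$, where
\[
(\cL(t)S)(j)=\sum_{i,k}p_t(i,j)\hat A_k(t,i)S(i)\hat A_k(t,i)^T .
\]
The adjoint of $\cL(t)$ is $Y(t+1)\mapsto\hat\bA^TY^+\hat\bA$. We fix $\beta\ge1$ with $|\hat\bA|^2\le\beta$.

A \emph{hidden motion} on an interval $J$ is a sequence $S(t)\ge0$ such that
\[
S(t+1)=\cL(t)S(t)\quad\text{and}\quad\langle\hat M(t),S(t)\rangle=0\qquad\text{whenever }t,\,t+1\in J .
\]
This definition also applies to limit equations. We consider three conditions.
\begin{itemize}
\item[\textbf{D1)}] No limit equation has a nonzero bounded hidden motion on $\Z$.
\item[\textbf{D2)}] Every process with $\cE(x)<\infty$ satisfies $\sup_t\|x(t)\|<\infty$.
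\item[\textbf{D3)}] No limit equation has a nonzero bounded hidden motion on $\Z_-$.
\end{itemize}
None of them prescribes a constant or a rate. Nevertheless each is equivalent to a uniform estimate.

\begin{prop}\label{Pdet}
Assume H1)--H3) and H4$'$).
\begin{itemize}
\item[i)] D1) holds if and only if there is a bounded sequence $Y$ in $\mathcal S_n^N$, of arbitrary sign, with
\begin{equation}\label{e1}
\hat M+\hat\bA^TY^+\hat\bA-Y\gg0 .
\end{equation}
\item[ii)] D2) holds if and only if all processes satisfy
\begin{equation}\label{e2}
\sum_{t\ge0}\|x(t)\|^2\le c\,\cE(x).
\end{equation}
\item[iii)] D3) holds if and only if there are $T\ge1$ and $\kappa>0$ such that every process unforced after a time $s$ satisfies
\begin{equation}\label{e3}
\|x(s+T)\|^2\le\tfrac12\|x(s)\|^2+\kappa\sum_{t=s}^{s+T-1}\|y(t)\|^2 .
\end{equation}
In this case all processes satisfy
\begin{equation}\label{e4}
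\|x(t)\|^2\le c\Big(\sum_{s\le t}\|f(s)\|^2+\sum_{s<t}\|y(s)\|^2\Big),
\end{equation}
and so D2) holds.
\end{itemize}
\end{prop}

The proof is in Appendix A. Inequality \eqref{e3} is a mean square form of the uniform detectability of \cite{AM,ZZC}.

\subsection{Main results}

\begin{thm}\label{T2}
Assume H1)--H3) and H4$'$).
\begin{itemize}
\item[i)] The GDTRE \eqref{ric} has a positive stabilizing solution $X_*$ if and only if H5) and D1) hold.
\item[ii)] $X_*$ exists and $X_\tau(t)\to X_*(t)$ for every $t$ if and only if H5) and D2) hold.
\item[iii)] $X_*$ exists and $\sup_{\tau-t\ge T}|X_\tau(t)-X_*(t)|\to0$ as $T\to\infty$ if and only if H5) and D3) hold. In this case there is $\alpha\in(0,1)$ with
\begin{equation}\label{rate}
|X_\tau(t)-X_*(t)|\le c\,\alpha^{\tau-t},\qquad0\le t\le\tau .
\end{equation}
\item[iv)] Suppose only that $X_*$ exists. For every sufficiently small $\nu>0$, the solutions with terminal value $X(\tau+1)=\nu I$ exist on $[0,\tau+1]$ and satisfy an estimate of the form \eqref{rate}, with constants depending on $\nu$.
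\end{itemize}
\end{thm}

By Remark \ref{Rshift} with $X=0$, replacing $(\bA,M,L)$ by $(\hat\bA,\hat M,0)$ changes none of $\cG$, $\cR_X$, $\bA_X$. \emph{In the next two lemmas and in the proof of the theorem we therefore assume $L=0$, $\bA=\hat\bA$ and $M=\hat M$.} The hypotheses of the theorem are in force, and a \emph{trajectory} is a pair of processes $(x,u)$ satisfying \eqref{sys}.

\begin{lem}\label{Lenergy}
Assume H5) and let $s\le\tau$. The trajectory $(z,v)$ with $z(s)=\zeta$ and $v=F_{X_\tau}z$ satisfies
\begin{equation}\label{en1}
\sum_{t=s}^\tau\big(\|M^{1/2}z(t)\|^2+\|v(t)\|^2\big)\le c\|\zeta\|^2 .
\end{equation}
Every trajectory $(x,u)$ satisfies
\begin{equation}\label{en2}
\|X_\tau(s,\theta_s)x(s)\|^2\le c\sum_{t=s}^\tau\big(\|M^{1/2}x(t)\|^2+\|u(t)\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\Gamma((x,u),(x',u'))=\sum_{t=s}^\tau\E[x^TMx'+u^TRu']$, and let $\Gamma(x,u)$ be the associated quadratic form. Summing \eqref{polar} with the help of \eqref{stack}, we get for every trajectory
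\begin{equation}\label{bil}
\Gamma((x,u),(z,v))=\E[x(s)^TX_\tau(s,\theta_s)\zeta].
\end{equation}
By \eqref{square} and H5), there is $\eps>0$ with $\min_{u_2}H_Z(\xi,u)\le\xi^TZ\xi-\eps|u_1|^2$. Let $(x,u)$ start from $\zeta$, with $u_1=v_1$ and with $u_2$ attaining this minimum at each step. Since $Z\ge0$, summation gives
\[
\Gamma(x,u)\le\E[\zeta^TZ\zeta]-\eps\sum_{t=s}^\tau\|v_1(t)\|^2 .
\]
By \eqref{bil}, the trajectory $(x-z,u-v)$ is $\Gamma$-orthogonal to $(z,v)$. Its first input is zero, so $\Gamma(x-z,u-v)\ge0$. Thus $\Gamma(z,v)\le\Gamma(x,u)$. Also $\Gamma(z,v)=\E[\zeta^TX_\tau\zeta]\ge0$. Hence both $\Gamma(z,v)$ and $\sum\|v_1\|^2$ are at most $c\|\zeta\|^2$. Since $R_{22}\gg0$, we have $v^TRv\ge c^{-1}|v_2|^2-c|v_1|^2$, and \eqref{en1} follows.

For \eqref{en2}, take $\zeta=X_\tau(s,\theta_s)x(s)$ in \eqref{bil}, and use the Cauchy--Schwarz inequality and \eqref{en1}.
\end{proof}

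\begin{lem}\label{Ltwo}
Let $X_*$ be a stabilizing solution of any sign, let $V$ be a Lyapunov sequence for $\bA_{X_*}$, and put $U=X_*V^{-1}X_*$. There are $\sigma\in(0,1)$ and $\gamma>0$ such that, for all $\xi,u$ and $\eta=\bA\xi+\bB u$,
\begin{align}
\xi^TU\xi&\le\sigma\,\eta^TU^+\eta+\gamma(\xi^TM\xi+|u|^2),\label{back}\\
\eta^TV^+\eta&\le\sigma\,\xi^TV\xi+\gamma(\eta^TU^+\eta+|u|^2).\label{forw}
\end{align}
\end{lem}

\begin{proof}
Here and below, a subscript $*$ stands for $X_*$. From \eqref{polar}, and from $\cR_*(u-F_*\xi)=Ru+\bB^TX_*^+\eta$, we obtain
\[
X_*\xi=\bA_*^TX_*^+\eta+M\xi+F_*^TRu,\qquad \eta=\bA_*\xi+\bB\cR_*^{-1}(Ru+\bB^TX_*^+\eta).
\]
Multiply the first identity by $V^{-1/2}$ and the second by $(V^+)^{1/2}$. If $V\le\mu I$, then \eqref{contr} and its transpose give
\[
|V^{-1/2}\bA_*^TX_*^+\eta|^2\le(1-1/\mu)\,\eta^TU^+\eta,\qquad|(V^+)^{1/2}\bA_*\xi|^2\le(1-1/\mu)\,\xi^TV\xi .
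\]
For the remaining terms use $|M\xi|^2\le c\,\xi^TM\xi$ and $|X_*^+\eta|^2\le\mu\,\eta^TU^+\eta$. By Young's inequality, any $\sigma\in(1-1/\mu,1)$ works with $\gamma$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: sufficiency in ii).} Let $\tau\to\infty$ in \eqref{en1}. The gains converge at each time, and hence so do the trajectories. By Fatou's lemma, the trajectory $(z,v)$ with $z(s)=\zeta$ and $v=F_{\tilde X}z$ satisfies \eqref{en1} with $\tau=\infty$. Its forcing in \eqref{aux} is $f(s)=\zeta$, $f(t+1)=\mathcal B(t)v(t)$. So $\cE(z)\le c\|\zeta\|^2$, and \eqref{e2} gives $\sum_t\|z(t)\|^2\le c\|\zeta\|^2$. By Remark \ref{Rstab} and \eqref{tilde}, $\tilde X$ is a positive stabilizing solution.

\emph{Step 2: sufficiency in iii).} D3) implies D2), so $\tilde X=X_*$. Let $z$ be as in Lemma \ref{Lenergy}, and let $z_*$ be the closed-loop solution for $F_*$ with $z_*(s)=\zeta$. By \eqref{en1} and \eqref{e4}, $\|z(\tau+1)\|\le c\|\zeta\|$. By \eqref{diff} and \eqref{stack}, $\E[z(t)^T(X_*-X_\tau)z_*(t)]$ is constant on $[s,\tau+1]$. As $z_*$ decays exponentially,
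\[
0\le\E[\zeta^T(X_*-X_\tau)\zeta]=\E[z(\tau+1)^TX_*z_*(\tau+1)]\le c\,\alpha^{\tau-s}\|\zeta\|^2 .
\]
Taking $\zeta=\xi\mathbf 1_{\{\theta_s=i\}}$ proves \eqref{rate}.

\emph{Step 3: sufficiency in i).} Let $Y$ satisfy \eqref{e1}. For all small $\eps>0$, the sequence $\eps Y$ is admissible, $Z-\eps Y\gg0$, and
\[
\cG[\eps Y]-\eps Y=(1-\eps)M+\eps(M+\bA^TY^+\bA-Y)+O(\eps^2)\gg0 .
\]
So the equation for $X-\eps Y$ from Remark \ref{Rshift} satisfies H4$'$), and it satisfies H5) with $Z-\eps Y$. Its state weight is uniformly positive, so it satisfies \eqref{e3} with $T=1$. Steps 1 and 2 apply to it. They yield an admissible stabilizing solution $X_*$ of \eqref{ric} with
\begin{equation}\label{order}
\eps Y\le X_*\le Z .
\end{equation}
They also show that the solutions with terminal value $\eps Y(\tau+1)$ are admissible and converge to $X_*$ as in \eqref{rate}. By uniqueness $X_*$ does not depend on $\eps$. Letting $\eps\to0$ in \eqref{order} gives $X_*\ge0$.

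\emph{Step 4: necessity in i).} Let $X_*$ be a positive stabilizing solution, and put $Z=X_*+\eps V$. By \eqref{diff},
\begin{equation}\label{pert}
Z-\cG[Z]=\eps(V-\bA_*^TV^+\bA_*)+O(\eps^2).
\end{equation}
For small $\eps$ this is uniformly positive, $Z$ is admissible, and $Z\ge\eps I$. So H5) holds. Next put $\lambda=\gamma/(1-\sigma)$ and $Y=\lambda U-V$. Inequalities \eqref{back} and \eqref{forw} with $u=0$ give
\[
\bA^TY^+\bA-Y\ge\big(\lambda(1-\sigma)-\gamma\big)\bA^TU^+\bA+(1-\sigma)V-\lambda\gamma M=(1-\sigma)V-\lambda\gamma M .
\]
Thus $Y/(\lambda\gamma)$ satisfies \eqref{e1}, and D1) holds. This proof of D1) applies to a stabilizing solution of any sign.

\emph{Step 5: necessity in ii).} H5) holds by Step 4. Let $\cE(x)<\infty$, and define $z$ by $z(0)=f(0)$ and $z(t+1)=\mathcal A_*(t)z(t)+f(t+1)$. By stability, $z$ is square summable. Put $x'=x-z$ and $u=-F_*z$. Then $(x',u)$ is a trajectory, and $e(t)=\|M^{1/2}x'(t)\|^2+\|u(t)\|^2$ is summable.

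Letting $\tau\to\infty$ in \eqref{en2} shows that $\|X_*x'(t)\|$ is bounded. Hence so is $g(t)=\E[x'(t)^TUx'(t)]$. Summing \eqref{back} gives
\[
(1-\sigma)\sum_{t\le T}g(t)\le\sigma g(T+1)+\gamma\sum_te(t),
\]
so $g$ is summable. Summing \eqref{forw} now gives $\sum_t\|x'(t)\|^2<\infty$. Thus $x=x'+z$ is square summable, and D2) holds.

\emph{Step 6: necessity in iii).} Again H5) holds. Fix $\eps>0$ with $2\gamma\eps^2<1-\sigma$, and put $\sigma'=\sigma/(1-2\gamma\eps^2)<1$. Choose $T_0\ge1$ such that $|X_*(t)-X_\tau(t)|\le\eps$ whenever $t\le\tau+1-T_0$.

Let $x$ be unforced after time $s$. Let $T>T_0$ and $\tau=s+T-1$, and put $\omega=\sum_{t=s}^\tau\|y(t)\|^2$ and $\phi(t)=\E[x(t)^TVx(t)]$. By \eqref{en2} with $u=0$,
\[
\E[x(t)^TUx(t)]\le\|X_*x(t)\|^2\le2\eps^2\phi(t)+c\,\omega,\qquad s\le t\le s+T-T_0 .
\]
Then \eqref{forw} gives $\phi(t+1)\le\sigma'\phi(t)+c\,\omega$ for $s\le t<s+T-T_0$. Therefore
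\[
\|x(s+T)\|^2\le\beta^{T_0}\phi(s+T-T_0)\le c\,\beta^{T_0}\big((\sigma')^{T-T_0}\|x(s)\|^2+\omega\big),
\]
with $c$ independent of $T$. For large $T$ this is \eqref{e3}, so D3) holds.

\emph{Step 7: proof of iv).} Steps 4 and 3 apply. By Lemma \ref{Lloc} ii), for small $\nu$ the solutions with terminal value $X_*(\tau+1)+\nu I$ stay within $\nu\mu\rho^{\tau+1-t}$ of $X_*(t)$. In particular they are admissible for small $\nu$. In Step 3, choose $\eps$ with $\eps Y\le\nu I$. Since $\eps Y\le\nu I\le X_*+\nu I$, the comparison principle places the solution with terminal value $\nu I$ between two solutions that converge exponentially to $X_*$.
\end{proof}

We now return to a general $L$ and compare with \cite{AD}.

\begin{cor}\label{C1}
Assume H1)--H4).
\begin{itemize}
\item[i)] In each of the statements i)--iii) of Theorem \ref{T2}, H5) may be replaced by $\AS\ne\emptyset$.
\item[ii)] A positive stabilizing solution satisfies $\cR_{*,11}\ll0$ if and only if $\AS_0\ne\emptyset$.
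\item[iii)] Stochastic detectability d) implies D3). Hence the theorem of \cite{AD} holds without assumption c), and with the rate \eqref{rate}.
\end{itemize}
\end{cor}

\begin{proof}
Under H4), the form defined by $Q$ is nonnegative when $u_1=0$. We prove two claims.

\emph{Claim 1. If $(K,W)\in\AS$, then H5) holds with some $Z$ such that $E_W^T\cR_ZE_W\ll0$.}

Apply the perturbation \eqref{pert} to the stabilizing solution of the equation associated with $(K,W)$. This gives a bounded $Z$ and $\eps>0$ such that $E_W^T\cR_ZE_W\ll0$ and, by \eqref{square} for that equation,
\[
H_Z\big(\xi,(u_1,K\xi+Wu_1)\big)\le\xi^TZ\xi-\eps|\xi|^2\qquad\text{for all }\xi,u_1 .
\]
Setting $u_1=0$ gives $Z\ge\eps I+(\bA+\bB_2K)^TZ^+(\bA+\bB_2K)$. Iterating and using the stability of $\bA+\bB_2K$, we get $Z\ge\eps I$. So $\cR_{Z,22}\ge R_{22}\gg0$ and $\cR_Z^\sharp\le E_W^T\cR_ZE_W\ll0$. Now \eqref{maxmin} gives $\cG[Z]\le Z-\eps I$.

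\emph{Claim 2. Let $X_*$ be a positive stabilizing solution with gain $F_*=\binom{F_1}{F_2}$. If $W$ is bounded and $E_W^T\cR_*E_W\ll0$, then $(K,W)\in\AS$ for $K=F_2-WF_1$.}

By \eqref{square},
\begin{equation}\label{KW}
H_{X_*}\big(\xi,(u_1,K\xi+Wu_1)\big)=\xi^TX_*\xi+(u_1-F_1\xi)^TE_W^T\cR_*E_W(u_1-F_1\xi).
\end{equation}
So $X_*$ solves the equation associated with $(K,W)$, with gain $F_1$ and closed loop $\bA_*$. Let $x$ be the state for $u_1=0$ and $u_2=Kx$. Summing \eqref{KW} and using $X_*\ge0$ gives $\sum_{t\ge s}\|F_1x(t)\|^2\le c\|x(s)\|^2$. Since $\bA+\bB_2K=\bA_*-\bB E_WF_1$, Remark \ref{Rstab} shows that $\bA+\bB_2K$ is stable.

Claim 1, together with Claim 2 for $W=-\cR_{*,22}^{-1}\cR_{*,21}$, proves i). The two claims for $W=0$, together with $X_*\le Z$ from \eqref{order}, prove ii).

For iii), let $\bD$ be the stable family in d), with Lyapunov sequence $V$. By \eqref{hatcheck}, $|(\hat\bA-\bD)\xi|^2\le c\,\xi^T\hat M\xi$. With \eqref{contr} this gives $\hat\bA^TV^+\hat\bA\le\sigma V+c\hat M$ for some $\sigma<1$. Iteration yields \eqref{e3}.
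\end{proof}

We say that \eqref{aux} is \emph{exactly detectable} if every unforced process with zero output tends to zero in mean square. For almost periodic coefficients, D2) and D3) coincide.

\begin{cor}
Assume H1)--H3), H4$'$) and H5).
\begin{itemize}
\item[i)] If the coefficients, including $P_t$, are almost periodic, then D2) is equivalent to D3), and also to D1) together with exact detectability.
\item[ii)] If they are $\mathfrak p$-periodic, then D1) is equivalent to the absence of nonzero $\mathfrak p$-periodic hidden motions, and D2) is equivalent to exact detectability.
\end{itemize}
\end{cor}

\begin{proof}
i) D3) implies D2). In turn, D2) implies D1) by Theorem \ref{T2}, and exact detectability by \eqref{e2}. It remains to show that exact detectability fails if D1) holds and D3) does not.

Let $S$ be a nonzero bounded hidden motion on $\Z_-$ of a limit equation. Then $a(t)=|S(t)|_1$ is positive for all sufficiently negative $t$. Inequality \eqref{e1} passes to the limit equation. So $\phi(t)=\langle Y(t),S(t)\rangle$ satisfies $|\phi|\le ca$ and $\phi(t+1)-\phi(t)\ge\eps a(t)$. Hence $a$ is summable, $\phi(-\infty)=0$, and
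\[
\eps a(s)\le\phi(t)\le c\,a(t),\qquad s<t\le0 .
\]
By almost periodicity, the shifts of the limit equation along some sequence $t_l\to-\infty$ converge to the original equation. Along a subsequence, $S(t_l+\cdot)/a(t_l)$ converges to a hidden motion on $\Z_+$ of the original equation, with norm at least $\eps/c$ for $t\ge1$. By H3), this motion is a finite sum of second moments of unforced processes, each with zero output. They cannot all tend to zero.

ii) A nonzero periodic hidden motion contradicts both D1) and exact detectability. Suppose that there is none. In the finite-dimensional space of $\mathfrak p$-periodic sequences, consider the subspace formed by $\lambda\hat M+\hat\bA^TY^+\hat\bA-Y$, with $\lambda$ real and $Y$ periodic. Its orthogonal complement contains no nonzero positive semidefinite element. By separation, the subspace contains a positive definite element. Increasing $\lambda$ until it is positive and dividing by it gives \eqref{e1}, so D1) holds. In particular exact detectability implies D1), and i) applies.
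\end{proof}

\subsection{Examples}

Take $n=m_1=m_2=1$, no noise, $B_0=(1,\ \sqrt2)$, $R=\operatorname{diag}(-1,1)$, $L=0$, $|A_0|\le2$ and $0\le M\le1$. With $\bar X=\sum_jp_t(i,j)X(t+1,j)$,
\[
\cG[X]=M+\frac{A_0^2\bar X}{1+\bar X},\qquad\cR_{X,22}=1+2\bar X,\qquad\cR_X^\sharp=-1+\frac{\bar X}{1+2\bar X}.
\]
So H4) holds, and H5) holds with $Z=6$.

\begin{ex}\label{ex1}
Let $N=1$ and $A_0=2$. Hidden motions grow like $4^t$, so D1) holds for every $M$. If $f$ is square summable, then
\[
x(t)=2^t\zeta-\sum_{s>t}2^{t-s}f(s),\qquad\zeta=\sum_{s\ge0}2^{-s}f(s),
\]
and the second term of $x$ is square summable. Hence D2) holds if and only if $\sum_t4^tM(t)=\infty$. By \eqref{e3}, D3) holds if and only if $\inf_s\sum_{t=s}^{s+T}M(t)>0$ for some $T$.

For $M(t)=2^{-t}$, the conclusion of \cite{AD} holds, although the system is neither uniformly nor stochastically detectable. For $M(t)=8^{-t}$, the system is exactly detectable and $X_*$ exists, but $X_*\ne\tilde X$. So the three conditions in Theorem \ref{T2} are distinct.
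\end{ex}

\begin{ex}
Let $N=2$, $A_0=2$, $M(t,1)=0$, $M(t,2)=1$, $p_t(1,1)=p_t(1,2)=1/2$ and $p_t(2,2)=1$. Assumption c) fails, since $\pi_t(1)\le2^{-t}$. Assumption d) fails, since no output is available in mode $1$ and $p_t(1,1)A_0^2=2$. But unforced processes satisfy $\|x(s+2)\|^2\le8\|y(s+1)\|^2$. So D3) holds, and $X_\tau$ converges exponentially to $X_*$.
\end{ex}

\begin{ex}\label{ex3}
Let $N=1$ and $M=0$, and let $A_0$ equal $2$ and $1/2$ on alternate intervals whose lengths tend to infinity. The only periodic limit equations are the two constant ones, and they have the stabilizing solutions $3$ and $0$. The limit equation with $A_0=2$ for $t<0$ and $A_0=1/2$ for $t\ge0$ has the hidden motion $4^{-|t|}$. By Step 4, applied from any initial time, no half-line carries a stabilizing solution of any sign.
\end{ex}

\section{The zero-sum stochastic LQ difference game}

The equilibria constructed in \cite[Section 5]{AD} exist with D1) in place of c) and d). Fix $x(t_0)=x_0\in\mathbb R^n$. A control is \emph{feasible} if it and the corresponding state are square summable processes.

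\begin{thm}
Assume H1)--H4), $\AS\ne\emptyset$ and D1). Let $X_*$ be the positive stabilizing solution, with gain $F_*=\binom{F_1}{F_2}$, and let $(\tilde x,\tilde u)$ be the trajectory with $\tilde u=F_*\tilde x$. Put $W=-\cR_{*,22}^{-1}\cR_{*,21}$ and $K=F_2-WF_1$.
\begin{itemize}
\item[i)] (Full information.) For every square summable process $u_1$, the strategy $u_2=Kx+Wu_1$ gives a feasible control, which equals $\tilde u$ when $u_1=\tilde u_1$. If $(\tilde u_1,u_2')$ is feasible, then
\[
\cJ(u_1,Kx+Wu_1)\le\cJ(\tilde u)=x_0^T\E[X_*(t_0,\theta_{t_0})]x_0\le\cJ(\tilde u_1,u_2').
\]
\item[ii)] (State feedback.) If $\AS_0\ne\emptyset$, then $\cJ(u_1,F_2x)\le\cJ(\tilde u)\le\cJ(F_1x,u_2)$ for all feasible controls of these forms.
\end{itemize}
\end{thm}

\begin{proof}
The solution $X_*$ exists by Corollary \ref{C1} i). For a feasible control, summing \eqref{square} gives
\[
\cJ(u)=x_0^T\E[X_*(t_0,\theta_{t_0})]x_0+\sum_{t\ge t_0}\E\big[(u-F_*x)^T\cR_*(u-F_*x)\big].
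\]
Together with Corollary \ref{C1} ii), this proves ii).

In i), feasibility follows from the stability of $\bA+\bB_2K$ (Claim 2), and the strategy reproduces $\tilde u$ because $K+WF_1=F_2$. The first inequality follows from \eqref{KW}. For the second, let $x'$ be the state for $(\tilde u_1,u_2')$. The trajectory $(x'-\tilde x,(0,u_2'-\tilde u_2))$ starts from zero, so by \eqref{polar} it is orthogonal to $(\tilde x,\tilde u)$ for the bilinear form of $\cJ$. Its own cost is nonnegative by H4).
\end{proof}

\section*{Appendix A. Proof of Proposition \ref{Pdet}}

\noindent\textbf{Proof of i).} Suppose that \eqref{e1} holds. Passing to a subsequence of shifts of $Y$, we obtain \eqref{e1} on $\Z$ for any limit equation. Let $S$ be a bounded hidden motion of that equation. Then $\phi(t)=\langle Y(t),S(t)\rangle$ is bounded and $\phi(t+1)-\phi(t)\ge\eps|S(t)|_1$. Hence $|S|_1$ is summable, and $\phi(t)\to0$ as $t\to\pm\infty$. Summing over $\Z$ gives $S=0$.

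Now suppose that \eqref{e1} has no bounded solution, and let $0<\eps<1$. By a diagonal argument, there is $T$ such that no $Y$ on $[0,T+1]$ with $|Y|\le1$ satisfies $\hat M+\hat\bA^TY^+\hat\bA-Y\ge\eps I$ on $[0,T]$. That is,
\[
\max_{|Y|\le1}\ \min_S\ \sum_{t=0}^T\big\langle\hat M+\hat\bA^TY^+\hat\bA-Y,\ S(t)\big\rangle<\eps,
\]
where $S$ ranges over the sequences on $[0,T]$ with $S\ge0$ and $\sum_t|S(t)|_1=1$. Extend such sequences by zero to $\Z$, and put
\[
a(t)=|S(t)|_1,\qquad e(t)=\langle\hat M(t),S(t)\rangle+|S(t)-\cL(t-1)S(t-1)|_1,
\]
reading as zero any term in which $S$ vanishes. For fixed $S$, the maximum over $Y$ of the sum above is $\sum_te(t)$. So the minimax theorem provides $S$ with $\sum e<\eps\sum a$.

We localize this inequality. Put $q=1-\sqrt\eps$, $a^\circ(s)=\max_tq^{|t-s|}a(t)$ and $e^\circ(s)=\max_tq^{|t-s|}e(t)$. Then
\[
\sum_se^\circ(s)\le\frac2{1-q}\sum_te(t)<2\sqrt\eps\sum_sa^\circ(s)<\infty .
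\]
Choose $s$ with $e^\circ(s)<2\sqrt\eps\,a^\circ(s)$, and let $t_\eps$ attain the maximum defining $a^\circ(s)$. Then $a(t_\eps)>0$, and the triangle inequality gives
\[
a(t_\eps+t)\le q^{-|t|}a(t_\eps),\qquad e(t_\eps+t)\le2\sqrt\eps\,q^{-|t|}a(t_\eps),\qquad t\in\Z .
\]
We have $a(-1)=0$ and $a(t)\le\beta a(t-1)+e(t)$. If $t_\eps$ stayed bounded along a sequence $\eps\to0$, this would give $a(t_\eps)\le c\sqrt\eps\,a(t_\eps)$, which is impossible. So $t_\eps\to\infty$. Along a subsequence, $t_\eps$ defines a limit equation and $S(t_\eps+\cdot)/a(t_\eps)$ converges pointwise. The limit is a hidden motion on $\Z$ whose norm is at most $1$ and equals $1$ at time $0$. Thus D1) fails.

\medskip
\noindent\textbf{Proof of ii).} Clearly \eqref{e2} implies D2). Assume D2). Each $x(t)$ and $y(t)$ is a bounded linear function of $f(0),\dots,f(t)$. Hence the processes of finite energy form a Hilbert space with norm $\cE^{1/2}$, on which the maps $x\mapsto x(t)$ are continuous. The uniform boundedness principle gives $c_0$ with
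\begin{equation}\label{ubp}
\|x(s)\|^2\le c_0\,\cE(x)\qquad\text{for all $s$ and $x$.}
\end{equation}
Let $x$ have finite support, and put $\varphi(t)=\max\{0,1-|t-s|/\ell\}$ for an integer $\ell\ge1$. The process $\varphi x$ has the output $\varphi y$ and the forcing
\[
\varphi(t)f(t)+(\varphi(t)-\varphi(t-1))\hat{\mathcal A}(t-1)x(t-1),
\]
where the second term is absent at $t=0$. Applying \eqref{ubp} to $\varphi x$ gives
\[
\|x(s)\|^2\le2c_0\sum_{|t-s|\le\ell}\big(\|f(t)\|^2+\|y(t)\|^2+\beta\ell^{-2}\|x(t)\|^2\big).
\]
Sum over $s$, and choose $\ell$ with $2c_0(2\ell+1)\beta\ell^{-2}\le1/2$. This proves \eqref{e2} for processes of finite support. For any $x$ of finite energy, \eqref{ubp} gives
\[
\cE(x\mathbf 1_{[0,T]})\le\cE(x)+\beta\|x(T)\|^2\le(1+\beta c_0)\,\cE(x).
\]
Apply \eqref{e2} to these truncations and let $T\to\infty$.

\medskip
\noindent\textbf{Proof of iii).} By H3), the second moments of the vectors $\xi\mathbf 1_{\{\theta_s=i\}}$ generate the positive cone of $\mathcal S_n^N$. So \eqref{e3} is equivalent to
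\begin{equation}\label{mom}
|S(s+T)|_1\le\tfrac12|S(s)|_1+\kappa\sum_{t=s}^{s+T-1}\langle\hat M(t),S(t)\rangle
\end{equation}
for all solutions $S\ge0$ of $S(t+1)=\cL(t)S(t)$ on $[s,s+T]$. This inequality passes to the limit equations. A hidden motion on $\Z_-$ then satisfies $|S(t)|_1\le2^{-j}|S(t-jT)|_1$ for all $j$, and so it vanishes if it is bounded.

Conversely, suppose that for each $l$ inequality \eqref{mom} fails with $T=\kappa=l^2$, at a time $s_l$ and for a solution $S_l$. Put $a_l(t)=|S_l(t)|_1$ and normalize so that $a_l(s_l)=1$. Let $t_l$ maximize $2^{(t-s_l)/l}a_l(t)$ on $[s_l,s_l+l^2]$. The maximum is at least $2^{l-1}$, while $a_l(t)\le\beta^{t-s_l}$. So $t_l-s_l\to\infty$. Moreover,
\[
a_l(t_l-j)\le2^{j/l}a_l(t_l)\quad(0\le j\le t_l-s_l),\qquad l^2\sum_{t=s_l}^{t_l-1}\langle\hat M(t),S_l(t)\rangle\le a_l(s_l+l^2)\le a_l(t_l).
\]
Along a subsequence, $S_l(t_l+\cdot)/a_l(t_l)$ converges to a hidden motion on $\Z_-$ of a limit equation. Its norm is at most $1$ and equals $1$ at time $0$. Thus D3) fails.

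Finally assume \eqref{e3}, and let $x$ be any process. Let $x'$ be the unforced process with $x'(s)=x(s)$. On $[s,s+T]$ we have $\|x-x'\|^2\le c\sum_{t=s+1}^{s+T}\|f(t)\|^2$. Apply \eqref{e3} to $x'$ and use $\|x\|^2\le2\|x'\|^2+2\|x-x'\|^2$. This gives
\[
\|x(s+T)\|^2\le\|x(s)\|^2+c\sum_{t=s}^{s+T-1}\big(\|f(t+1)\|^2+\|y(t)\|^2\big).
\]
Iterate backward until a time $s<T$ is reached. There $\|x(s)\|^2\le c\sum_{t\le s}\|f(t)\|^2$, and \eqref{e4} follows. \qed

\end{document}
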